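# Polynomial Surface Support Vector Machines and the Exact Threshold for Recovering a Data Set from Its Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly when a generic data set is determined by its moments. Let $n\ge2$, $d\ge3$ and $D=\binom{n+d}{d}-1$. Almost every set of $m$ points in $\mathbb R^n$ is determined, among sets of $m$ points, by its moments of order at most $d$ if and only if $mn<D$. There are no exceptional cases, and the same holds with any prescribed positive weights. The threshold is also the one at which the gradient matrix of the kernel-free support vector machine of degree $d$ becomes positive definite. The main step shows that, for $mn<D$, a general complex polynomial of degree $d$ with $m$ prescribed general critical points has only nondegenerate critical points. For $m\ge3$, we deduce the exact degree in which the field of multisymmetric rational functions is generated.

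***Keywords.*** kernel-free support vector machines, moments, identifiability, critical points, multisymmetric functions

## 1 Introduction

Kernel-free support vector machines separate two classes by a polynomial surface in the original feature space. In the quadratic models of Dagher [9] and Luo et al. [14], the squared norm of the normal vector is replaced by the gradient energy $\sum_i\|\nabla f(x_i)\|_2^2$. Mousavi, Gao, Han and Lim [15] added an $\ell_1$ penalty and based their uniqueness theory on the matrix $G$ of this energy. They proved that $G$ is positive definite for almost every sample of $m\ge n+1$ points in $\mathbb R^n$.

The matrix $G$ has a second meaning. Up to a constant factor it is $JJ^T$, where $J$ is the Jacobian of the map that sends a sample to its moments. The moments, in turn, decide whether the model detects any difference between two classes. For two classes of equal size, the soft margin model without the $\ell_1$ penalty has a constant optimal classifier exactly when their moments agree. Behind the local question about $G$ there is therefore a global one: how large can a data set be and still be determined by its moments of order at most $d$?

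For $n=1$, Newton's identities give the answer $m\le d$. In several variables, sharp results are known for points with unknown general weights, that is, for Waring decompositions. Alexander and Hirschowitz [3] computed the rank of the corresponding Jacobian. Chiantini, Ottaviani and Vannieuwenhoven [8], completing work of Ballico, Chiantini, Ciliberto and Mella, proved uniqueness for $d\ge3$ and $m(n+1)<\binom{n+d}{d}$, with three exceptions. Galuppi and Mella [11] settled the case of equality.

Beyond that range, unknown weights can never be recovered. The points of a data set have known weights, however, and a parameter count leaves room for about $(n+1)/n$ times as many of them. The partial interpolation theorem of Brambilla and Ottaviani [6] does not cover this situation, since it prescribes a function value at every point. Moments with equal weights also occur in the study of polytopes [13], and recovering a data set from them is an instance of orbit recovery from invariants [4].

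Let $n\ge2$, $d\ge3$ and $D=\binom{n+d}{d}-1$. Our contributions are as follows.

1. If $mn<D$, a general configuration of $m$ complex points with prescribed nonzero weights is determined by its moments of order at most $d$ (Theorem 4.3). If $mn\ge D$ and the weights are positive, almost every real configuration shares these moments with a different real configuration (Theorem 4.4). For example, moments of order at most $10$ determine $32$ generic points in the plane but not $33$, whereas the range of [8] ends at $21$.

2. If $mn<D$, a general polynomial with $m$ prescribed general critical points is itself a general polynomial of degree $d$ (Theorem 4.1). A rank computation shows only that there are finitely many candidate data sets. This stronger statement is what leads to uniqueness.

3. We draw consequences for kernel-free models, for the field of multisymmetric functions, and for prescribed eigenvectors of symmetric tensors (Section 4.4).

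Several tools are adapted from earlier work. Our degenerations follow the differential Horace method of [3], and the idea of treating cubics on a subspace of codimension greater than one comes from [5]. Lemma A.1 adapts the contact loci of Chiantini and Ciliberto [7]. Lemma A.3 is a stationarity argument in the style of Ådlandsvik [2], and Lemma 4.2 uses monodromy as in Harris [12]. We take the Alexander–Hirschowitz theorem as known. None of our own arguments uses a computer.

Section 2 fixes notation, and Section 3 introduces the models and the moment map. Section 4 contains the results, and Section 5 summarizes them. The proof of Theorem 4.1 is in Appendix A.

## 2 Notations and Preliminaries

### 2.1 Polynomials and Gradient Conditions

Let $P_d=P_{n,d}$ be the space of complex polynomials in $X_1,\dots,X_n$ of degree at most $d$ with zero constant term. Its dimension is
$$D=D_{n,d}=\binom{n+d}{d}-1 .$$
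We write $f_k$ for the homogeneous part of $f$ of degree $k$, and $\partial_v$ for the derivative along $v$. The dot product is bilinear, $e_1,e_2,\dots$ is the standard basis, and $t^+=\max(t,0)$.

A *finite point* $x\in\mathbb C^n$ imposes on $P_d$ the $n$ conditions $\nabla f(x)=0$. A *point at infinity* with direction $p\neq0$ imposes $\nabla f_d(p)=0$. In both cases, the derivatives of the homogenization of $f$ with respect to $X_1,\dots,X_n$ vanish at a point of $\mathbb P^n$.

For a configuration $x=(x_1,\dots,x_m)\in(\mathbb P^n)^m$, let $K(x)\subset P_d$ be the solution space of all $mn$ conditions. We call $x$ *regular* if they have rank $\min(mn,D)$, and *independent* if they have rank $mn$. Both properties are Zariski open.

A property holds for a *general* object if it holds on a nonempty Zariski open set. Points are finite unless stated otherwise. A property of general complex configurations holds for almost every real configuration.

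We also use the following observation. Suppose a $GL_n$-invariant property holds for a general pair consisting of a configuration and an auxiliary datum, and that the data have a dense orbit. Then the property holds for each fixed datum in that orbit and a general configuration.

### 2.2 Some Standard Results

**Lemma 2.1** (Alexander–Hirschowitz [3, 5]). Let $d\ge3$. Being singular at $k$ general points of $\mathbb P^r$ imposes $\min\{k(r+1),\binom{r+d}{d}\}$ conditions on forms of degree $d$, unless
$$(r,d,k)\in\{(2,4,5),(3,4,9),(4,4,14),(4,3,7)\}.$$
In the three quartic exceptions, the solutions are the multiples of the square of a quadratic form.

**Lemma 2.2** (Bézout [10, §12.3]). Let a subset of $\mathbb C^n$ be defined by polynomials of degree at most $d-1$. The degrees of its $\gamma$-dimensional irreducible components sum to at most $(d-1)^{n-\gamma}$.

**Lemma 2.3.** Let the matrix $A(t)$ be continuous at $t=0$. Then $\operatorname{rank}A(t)\ge\operatorname{rank}A(0)$ for small $t$. If the rows of $A(0)$ are independent, every vector of $\ker A(0)$ is a limit of vectors of $\ker A(t)$.

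**Lemma 2.4.** Let $(\phi_t)$ be linear functionals on a finite-dimensional space $V$ that depend polynomially on $t\in\mathbb C^N$ and span a space of dimension $\rho$. Then $e$ general members have rank $\min(e,\rho)$. If $e<\rho$, their common kernel meets any prescribed nonempty Zariski open set $V^\circ\subset V$.

*Proof.* The first claim follows by choosing the members one at a time. For the second, note that $V\setminus V^\circ$ contains only finitely many hyperplanes. If $\rho\ge2$, the kernel of a general $\phi_t$ is none of them, so it meets $V^\circ$. Restrict to this kernel and repeat. ∎

## 3 Polynomial Surface Support Vector Machines

### 3.1 Training Data Set and Its Moments

Fix nonzero weights $w_1,\dots,w_m\in\mathbb C$. A configuration $x\in(\mathbb C^n)^m$ defines the measure $\omega_x=\sum_iw_i\delta_{x_i}$. Its moments of orders $1,\dots,d$ are recorded by the map
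$$\Phi:(\mathbb C^n)^m\to P_d^*,\qquad \Phi(x)(f)=\sum_{i=1}^m w_if(x_i).$$
An ordinary data set has all $w_i=1$.

**Definition 3.1.** A *twin* of $x$ is a configuration $x'\in(\mathbb C^n)^m$, with the same weights, such that $\Phi(x')=\Phi(x)$ and $\omega_{x'}\ne\omega_x$.

The differential of $\Phi$ is $d\Phi_x(v)(f)=\sum_iw_i\,v_i\cdot\nabla f(x_i)$. Hence
$$(\operatorname{im}d\Phi_x)^\perp=K(x).\tag{1}$$

### 3.2 The Models

Let $x_i\in\mathbb R^n$ have labels $y_i\in\{-1,1\}$, and let $\lambda\ge0$ and $\mu>0$. The degree $d$ version of the model of [15] is
$$
\begin{aligned}
\min_{f,c,\xi}\quad&\sum_i\|\nabla f(x_i)\|_2^2+\lambda\|f\|_{\mathrm{nl}}+\mu\sum_i\xi_i\\
\text{s.t.}\quad&y_i\big(f(x_i)+c\big)\ge1-\xi_i,\quad \xi_i\ge0 .
\end{aligned}\tag{PSSVM}
$$
Here $f\in P_d$ is real, $c\in\mathbb R$, and $\|f\|_{\mathrm{nl}}$ is the $\ell_1$ norm of the coefficients of degree at least two. This is a feasible convex quadratic program that is bounded below, so it has a solution.

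Let $G(x)$ be the matrix of the first term of the objective. Its kernel consists of the real elements of $K(x)$.

## 4 Theoretical Properties

We first describe the polynomials that are critical at general points. We then prove uniqueness below the threshold $mn=D$, and non-uniqueness at and above it.

### 4.1 Polynomials with Prescribed Critical Points

There is a nonempty Zariski open set $P^\circ\subset P_d$ of polynomials with exactly $(d-1)^n$ critical points, all nondegenerate. One example is $\sum_i(X_i^d-dX_i)$. Over $P^\circ$, the critical points form an unramified covering.

**Theorem 4.1** (Nondegeneracy). Let $n\ge1$ and $d\ge3$.

(a) A general configuration of $m$ points is regular.

(b) Let $mn<D$, and let $V\subset P_d$ be a nonempty Zariski open set. For general $x$, a general $f\in K(x)$ lies in $V$. In particular, it has exactly $(d-1)^n$ critical points, all nondegenerate.

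*Proof.* See Appendix A. ∎

**Remark.** The restriction $d\ge3$ is needed. Every quadratic polynomial satisfies
$$(x_2-x_3)\cdot\nabla f(x_1)+(x_3-x_1)\cdot\nabla f(x_2)+(x_1-x_2)\cdot\nabla f(x_3)=0.\tag{2}$$
Also, nondegeneracy is not a formal consequence of maximal rank. In the classical setting, nine general double points impose independent conditions on plane sextics, yet the only solution is a double cubic [8].

### 4.2 Uniqueness Below the Threshold

We will see that a twin of a general $x$ consists of critical points of every $f\in K(x)$. Such an $f$ usually has many critical points besides the $x_i$, so we must exclude linear relations among them.

**Lemma 4.2.** Let $d\ge3$, and let $\Theta\subset\mathbb C$ be finite. For general $f\in P_d$, there is no nonzero function $\epsilon:\operatorname{Crit}(f)\to\Theta$ with
$$\sum_p\epsilon(p)=0,\qquad\sum_p\epsilon(p)\,p=0.\tag{3}$$

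*Proof.* All pairs of distinct points are affinely equivalent, and $2n\le D$. By Theorem 4.1(a), every such pair is therefore independent. Hence the triples $(f,p,p')$, where $p\ne p'$ are critical points of $f$, form a vector bundle over an irreducible base. The part lying over $P^\circ$ is irreducible as well. Thus the monodromy group acts $2$-transitively on the critical points, and its representation on vectors with sum zero is irreducible.

The set of $f\in P^\circ$ that admit a relation (3) is constructible. Suppose it is dense. Take a small ball inside it, on which the critical points are holomorphic functions $p_k(f)$. There are finitely many possible $\epsilon$, so one of them satisfies (3) on the whole ball.

The vectors $\epsilon$ with complex entries that satisfy (3) on the whole ball form a nonzero subspace. By analytic continuation it is invariant under monodromy, so it contains every vector with sum zero. This gives $p_1(f)=p_2(f)$, a contradiction. ∎

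**Theorem 4.3** (Uniqueness). Let $d\ge3$ and $mn<D$. For any prescribed nonzero weights, a general $x\in(\mathbb C^n)^m$ has no twin.

*Proof.* By (1) and Theorem 4.1(a), the closure $Y$ of the image of $\Phi$ has dimension $mn$. Let $\Omega$ be the open set of independent configurations of distinct points that map to smooth points of $Y$. The image of the complement of $\Omega$ has dimension less than $mn$. For general $x$, the whole fiber through $x$ therefore lies in $\Omega$.

If $x'$ belongs to this fiber, then $d\Phi_x$ and $d\Phi_{x'}$ both have image $T_{\Phi(x)}Y$. By (1), $K(x')=K(x)$.

Let $\Theta=\{a-b: a,b\in\{0,w_1,\dots,w_m\}\}$. By Theorem 4.1(b), $K(x)$ contains a polynomial $f\in P^\circ$ that satisfies the conclusion of Lemma 4.2. The measure $\omega_x-\omega_{x'}$ is supported on $\operatorname{Crit}(f)$ and has masses in $\Theta$. Its total mass and first moments vanish, so it is zero. ∎

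### 4.3 Real Twins at and Above the Threshold

**Theorem 4.4** (Non-uniqueness). Let $n\ge2$, $d\ge3$ and $mn\ge D$, and let the weights be positive. Then almost every $x\in(\mathbb R^n)^m$ has a real twin. More precisely, for almost every $x$:

(a) if $mn=D$, the number of measures $\omega_{x'}$ with $x'$ real and $\Phi(x')=\Phi(x)$ is finite and even;

(b) if $mn>D$, the real fiber of $\Phi$ is a manifold of dimension $mn-D$ near $x$.

*Proof.* By Theorem 4.1(a), the real map $\Phi:\mathbb R^{mn}\to\mathbb R^D$ is a submersion almost everywhere. This proves (b).

Let $mn=D$. The map $\Phi$ is proper, because $\sum_iw_i\|x_i\|_2^2$ is a linear function of $\Phi(x)$. The configurations with a repeated point have codimension $n\ge2$. Their image $Z$ is thus a closed semialgebraic set of dimension at most $D-2$, and $\mathbb R^D\setminus Z$ is connected.

The permutations that preserve the weights act freely on $\Phi^{-1}(\mathbb R^D\setminus Z)$. The quotient is a $D$-dimensional manifold, whose points correspond to distinct measures. It maps properly to $\mathbb R^D\setminus Z$. This map misses the open set where the moment of $\sum_kX_k^2$ is negative, so its degree modulo $2$ is zero. Every regular value therefore has a finite, even number of preimages.

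Finally, $Z$ and the set of critical values are null sets. So are their preimages, since $\Phi$ is a local diffeomorphism almost everywhere. ∎

### 4.4 Consequences

For almost every sample, $G$ is singular exactly when the sample is determined by its moments. The first corollary expresses this in terms of the model.

**Corollary 4.5.** Let $n\ge2$ and $d\ge3$. The following holds for almost every $x\in(\mathbb R^n)^m$.

(a) If $mn\ge D$, then $G(x)$ is positive definite, and the optimal $f$ of (PSSVM) on $x$ is unique for all labels and penalties. There is also a different real sample $x'$ of size $m$ such that training on the two classes $x$ and $x'$ returns $f=0$ for all penalties.

(b) If $mn<D$, then $G(x)$ is singular. Let $x'$ be any real sample of size $m$ that is not a rearrangement of $x$. Training on the two classes $x$ and $x'$ returns $f\neq0$ once $\lambda/\mu$ is small enough, depending on $x$ and $x'$.

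*Proof.* The claims on $G$ follow from Theorem 4.1(a). Uniqueness of $f$ follows from strict convexity, as in [15, Theorem 4.2].

For two classes, take unit weights and put $\Lambda=\Phi(x)-\Phi(x')$. Summing the constraints gives $\sum_i\xi_i\ge2m-\Lambda(f)$, and the best value with $f=0$ is $2m\mu$.

In (a), let $x'$ be a real twin. Then $\Lambda=0$ and every $f\ne0$ has positive energy, so the optimal $f$ is zero.

In (b), Theorem 4.3 gives a real $h$ with $\Lambda(h)=1$. For small $t>0$, the choice $f=th$, $c=0$ has value $2m\mu-t(\mu-\lambda\|h\|_{\mathrm{nl}})+O(t^2)$. This is less than $2m\mu$ when $\lambda\|h\|_{\mathrm{nl}}<\mu$. ∎

**Corollary 4.6.** Let $n\ge2$ and $m\ge3$. The field of permutation-invariant rational functions of $m$ points in $\mathbb C^n$ is generated by the invariant polynomials of degree at most $d$ if and only if
$$d\ge3\quad\text{and}\quad\binom{n+d}{d}\ge mn+2 .$$

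*Proof.* The power sums $\sum_ix_i^\alpha$ generate the graded ring of invariants [16]. So the invariants of degree at most $d$ generate the same field as the coordinates of $\Phi$ with unit weights. In characteristic zero, this is the full invariant field exactly when a general fiber of $\Phi$ is a single orbit. For $d\le2$, the fibers have positive dimension by (1) and (2). For $d\ge3$, apply Theorems 4.3 and 4.4. ∎

An *eigenvector* of a form $F$ in $X_0,\dots,X_n$ is a point $[v]\in\mathbb P^n$ with $\nabla F(v)\in\mathbb Cv$. The possible configurations of eigenvectors are studied in [1]. Let $Q=\sum_{k=0}^nX_k^2$.

**Corollary 4.7.** Let $d\ge3$, and take $m$ general points of $\mathbb P^n$. They are eigenvectors of a nonzero form of degree $d$ that is not proportional to a power of $Q$ if and only if $mn<D$ for even $d$, or $mn\le D$ for odd $d$.

*Proof.* Change coordinates so that $Q=X_0^2+tq$, where $t\neq0$ is small and $q$ is a general quadratic form in $X_1,\dots,X_n$. Put $f=F(1,\cdot)$. The eigenvector condition at $(1,x_i)$ says that $x_i$ is a critical point of $f(1+tq)^{-d/2}$. Letting $t\to0$ shows that these conditions have rank at least $\min(mn,D)$ on the $(D+1)$-dimensional space of forms. For even $d$, the form $Q^{d/2}$ satisfies them all, and the claim follows.

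Let $d=2k-1$. It remains to show that the rank is $D+1$ when $mn>D$. Complete $P_d$ to the space of all polynomials of degree at most $d$ by adding $f^t=\sum_{j<k}\binom{d/2}{j}t^jq^j$. We have
$$f^t(1+tq)^{-d/2}=1-\tbinom{d/2}{k}t^kq^k+O(t^{k+1}).$$
After rescaling, the conditions therefore tend to the gradient conditions on $P_d\oplus\mathbb Cq^k$. The powers $q^k$ span the forms of degree $d+1$. If the limit had rank $D$ for general $q$, the rank on $P_{d+1}$ would also be $D$, contrary to Theorem 4.1(a). ∎

## 5 Conclusion

For $n\ge2$ and $d\ge3$, one inequality governs both the gradient matrix of the kernel-free model and the recovery of a data set from its moments. The table lists the results for almost every real data set of $m$ points.

| Sample size | Matrix $G$ | Real data sets of size $m$ with the same moments |
|---|---|---|
| $mn<D$ | singular | exactly one |
| $mn=D$ | positive definite | a positive even number |
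| $mn>D$ | positive definite | infinitely many |

These results concern generic data and exact moments. They do not provide an efficient recovery algorithm or a bound on its conditioning, and both remain open near the threshold.

## Appendix A. Proof of Theorem 4.1

### A.1 Reductions and Degenerate Critical Points

We prove two statements for all $n\ge1$ and $d\ge3$.

- $\mathrm R(n,d)$: for every $m\ge1$, a configuration of $m-1$ general finite points and one general point at infinity is regular.
- $\mathrm M(n,d)$: if $mn<D$ and $x$ is general, a general $f\in K(x)$ has a nonsingular Hessian at every $x_i$.

Both are immediate for $n=1$, since $f'$ is an arbitrary polynomial of degree at most $d-1$. By openness, $\mathrm R(n,d)$ implies part (a).

Suppose $mn<D$ and $m$ general points are independent. The pairs $(x,f)$, with $x$ finite and independent and $f\in K(x)$, form a vector bundle $E$. It is smooth and irreducible of dimension $D$. With $H_i=\nabla^2f(x_i)$, its tangent space is
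$$\{(v,h):\ H_iv_i+\nabla h(x_i)=0\ \text{ for all } i\}.\tag{4}$$
Permutations of the points act on $E$. At a general point of $E$, all $H_i$ therefore have the same corank $\gamma$. The projection $\pi:E\to P_d$ has generic rank $D-m\gamma$. Thus $\mathrm M(n,d)$ makes $\pi$ dominant, which is part (b).

Adding or deleting points gives two reductions.

- For $\mathrm R(n,d)$, it suffices to find regular configurations with at least one point at infinity for $m=\lfloor D/n\rfloor$ and $m=\lceil D/n\rceil$.
- For $\mathrm M(n,d)$, it suffices to treat the largest $m$ with $mn<D$. For that $m$, it is enough to find one independent $x\in(\mathbb P^n)^m$ and one $f\in K(x)$ that is nondegenerate at one finite point of $x$.

**Lemma A.1.** Suppose $\gamma\ge1$, and let $(x,f)\in E$ be general. Each $x_i$ lies on a unique irreducible component $\Gamma_i$ of $\operatorname{Crit}(f)$, and $\dim\Gamma_i=\gamma$. The space
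$$\mathcal A=\{h\in P_d:\ h\text{ is constant on each }\Gamma_i\}$$
has codimension at most $m\gamma$.

*Proof.* Near $x$, the fiber of $\pi$ is the product of the germs of $\operatorname{Crit}(f)$ at the $x_i$, and it has dimension $m\gamma$. Since $H_i$ has corank $\gamma$, each germ lies in a manifold of dimension $\gamma$. So each germ equals that manifold.

Let $W$ be the closure of $\pi(E)$. It is smooth at $f$ and has codimension $m\gamma$. For all $x'\in\prod_i\Gamma_i$ near $x$, the image of $d\pi$ at $(x',f)$ is $T_fW$. By (4), every $h\in T_fW$ satisfies $\nabla h(x_i')\in\operatorname{im}\nabla^2f(x_i')$. The Hessian is symmetric and annihilates $T_{x_i'}\Gamma_i$, so $dh$ vanishes along $\Gamma_i$. Hence $T_fW\subset\mathcal A$. ∎

**Lemma A.2.** Let $(n,d,m)$ be one of
$$(2,3,4),\quad(3,3,6),\quad(3,4,11),\quad(4,3,8),\quad(4,4,17).$$
If $m$ general points are independent, then $\gamma=0$.

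*Proof.* Suppose $\gamma\ge1$. If two of the values $f(x_i)$ agreed identically on $E$, then all would, by symmetry. The hypersurface $f=f(x_1)$ would be singular at $m$ general points, contrary to Lemma 2.1. Hence the $\Gamma_i$ are distinct.

By symmetry they have the same degree, so Lemma 2.2 gives $m\deg\Gamma_1\le(d-1)^{n-\gamma}$. This excludes the first three cases. In the last two, it forces the $\Gamma_i$ to be lines. We show that $\operatorname{codim}\mathcal A>m$, contrary to Lemma A.1.

Let $Z\subset\mathbb P^3$ be the set of directions of the lines. By symmetry, these directions are all equal or pairwise distinct. The leading form of a nonzero element of $\mathcal A$ vanishes on $Z$. Therefore
$$\operatorname{codim}\mathcal A\ge h_Z(1)+\dots+h_Z(d),\tag{5}$$
where the Hilbert function $h_Z$ increases strictly until it reaches $|Z|$. Fix a linear form $\eta$ that vanishes at no point of $Z$.

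*Case $(4,3,8)$.* If the directions are distinct, (5) gives the bound $2+3+4=9$. If they are equal, let $u$ consist of three independent linear forms that vanish on the common direction. The polynomials $\eta\, l_1(u)+\eta^2l_2(u)+c\eta^3$, with $l_1,l_2$ affine, form a space of dimension $9$. It meets $\mathcal A$ only in zero, because the $x_i$ lie on no hyperplane.

*Case $(4,4,17)$.* If $Z$ is not collinear, (5) gives the bound $3+4+5+6=18$. Otherwise, let $u$ consist of two independent linear forms that vanish on $Z$. The polynomials $\sum_{k=1}^4\eta^kq^{(k)}(u)$ with $\deg q^{(k)}\le4-k$ form a space of dimension $20$. Such a polynomial lies in $\mathcal A$ only if every $q^{(k)}(u)$ vanishes at all the $x_i$. Hypersurfaces of degree at most $3$ in two linear forms depend on $4+9=13$ parameters, so none contains $17$ general points. This space therefore also meets $\mathcal A$ only in zero. ∎

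### A.2 Cubics in at Most Four Variables

For $n=2,3,4$ we have $D=9,19,34$, so the relevant values of $m$ are $2n$ and $2n+1$.

Take the origin and the $n$ points at infinity $e_1,\dots,e_n$. Their conditions are independent. They leave the polynomials $c+Q$, where $Q$ is a quadratic form and $c=\sum_{i<j<k}c_{ijk}X_iX_jX_k$. Now add the first $k$ of the linearly independent finite points $p_i=2e_i+e_{i+1}$, with indices modulo $n$.

The tuples $(g_i)=(\nabla Q(p_i))_{i\le k}$ fill the subspace defined by $p_j\cdot g_i=p_i\cdot g_j$, and they determine $Q$ when $k=n$. Consider the functionals
$$B_{ij}(c)=p_j\cdot\nabla c(p_i)-p_i\cdot\nabla c(p_j),\qquad i<j\le k .$$
We need them to be independent for $k=n-1$, and to determine $c$ for $k=n$.

For $n=2$ there is nothing to check. For $n=3,4$, direct substitution gives $B_{i,i+1}=-2c_{\{i,i+1,i+2\}}$, where $B_{n,1}=-B_{1,n}$. For $n=4$, it also gives
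$$B_{13}=4c_{123}+2c_{124}-4c_{134}-2c_{234}.$$
Both requirements follow. This proves $\mathrm R(n,3)$, and Lemma A.2 gives $\mathrm M(n,3)$.

### A.3 Cubics in at Least Five Variables

We pass from $\ell=n-2$ variables to $n$ variables. The two new variables lead to an interpolation problem for pairs of quadratic polynomials.

**Lemma A.3.** Let $M$ be a space of polynomial maps $\mathbb C^\ell\to\mathbb C^2$ of degree at most $2$. For a line $T\subset\mathbb C^2$ through the origin, let $M_T$ be the subspace of maps with values in $T$. If $a\ge\ell+1$, the maps in $M$ that vanish at $a$ general points form a space of dimension at most
$$\max\{0,\ \dim M-2a,\ \max_T\dim M_T-a\}.$$

*Proof.* Let $M^j$ be the subspace that vanishes at the first $j$ points. Let $\rho_j\le2$ be its rank over the field $\mathbb C(u)$ of rational functions. The $\rho_j$ are nonincreasing, and $\dim M^{j+1}=\dim M^j-\rho_j$. The claim is clear if $\rho_{a-1}=2$ or $\rho_a=0$.

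Suppose $\rho_{a-1}=\rho_a=1$. The line in $\mathbb C(u)^2$ spanned by $M^a$ is then determined by any $a-1$ of the points. Changing the points one at a time shows that it is the same line for all general tuples.

Let $(A,B)$ span this line, with $A$ and $B$ coprime polynomials. The elements of $M$ on it form a space $V\cdot(A,B)$, where $V$ is a fixed space of polynomials. Hence $0<\dim M^a=\dim V-a$. If $(A,B)$ were nonconstant, $V$ would consist of affine functions, and $\dim V\le\ell+1\le a$. So $(A,B)$ is constant, and $V\cdot(A,B)$ is one of the spaces $M_T$. ∎

Let $n\ge5$, and assume $\mathrm R(\ell,3)$ and $\mathrm M(\ell,3)$. Use coordinates $(u,z)\in\mathbb C^\ell\times\mathbb C^2$. For a parameter $\theta\ne0$, write $f\in P_{n,3}$ uniquely as
$$f=\theta^3g(u)+z\cdot s(u)+\sum_{t=1}^{\ell}u_tQ_t(z)+Q_0(z)+C(z).\tag{6}$$
Here $g\in P_{\ell,3}$, and $s$ is a pair of polynomials of degree at most $2$. The $Q_t$ are binary quadratic forms, and $C$ is a binary cubic form. Let $s_{jt}\in\mathbb C^2$ be the coefficient of $u_ju_t$ in $s$.

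**Step 1: the configuration.** Fix integers $a\ge\ell+1$ and $0\le\varepsilon\le b<\ell$. Take the following $m=a+b+4$ points:

- four points $(0,z^{(k)})$, with general $z^{(k)}$;
- $b$ points at infinity $(e_j,\tau_j\nu_j)$, with general $\nu_j\in\mathbb C^2$, where $\tau_j=\theta^2$ for $j\le\varepsilon$ and $\tau_j=\theta$ for $\varepsilon<j\le b$;
- $a$ points $(u^{(i)},0)$, with general $u^{(i)}$.

The $j$-th point at infinity imposes
$$\theta^3\partial_tg_3(e_j)+\tau_j\,\nu_j\cdot s_{jt}+\tau_j^2Q_t(\nu_j)=0\qquad(t\ne j),$$
$$s_{jj}+\tau_j\nabla Q_j(\nu_j)+\tau_j^2\nabla C(\nu_j)=0,$$
$$\theta^3g_3(e_j)-\tau_j^2Q_j(\nu_j)-2\tau_j^3C(\nu_j)=0 .$$
The first two lines are the derivatives of $f_3$ in $u_t$ and in $z$. The third is obtained from the derivative in $u_j$ by subtracting the dot product of $2\tau_j\nu_j$ with the second line and dividing by $3$.

Divide every condition by the lowest power of $\theta$ that occurs in it, and let $\theta\to0$. The limit splits into two systems with disjoint unknowns. The system for $g$ is
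$$\nabla g(u^{(i)})=0\quad(i\le a),\qquad g_3(e_j)=0\quad(j\le\varepsilon).\tag{7}$$
The system for the other unknowns is:

(i) $s_{jj}=0$ and $\nu_j\cdot s_{jt}=0$ for $j\le b$ and $t\ne j$;

(ii) $Q_j(\nu_j)=0$ for $\varepsilon<j\le b$;

(iii) for $1\le t\le\ell$, the polynomial $z\cdot\partial_ts(0)+Q_t(z)$ vanishes at the four $z^{(k)}$;

(iv) the polynomial $z\cdot s(0)+Q_0(z)+C(z)$ is critical at the four $z^{(k)}$;

(v) $s(u^{(i)})=0$ for $i\le a$.

**Step 2: the system for $g$.** Put $\delta_1=D_{\ell,3}-a\ell-\varepsilon$. Since $a\ge\ell+1$, no nonzero element of $P_{\ell,2}$ is critical at all the $u^{(i)}$. The functionals $g\mapsto g_3(p)$ therefore span the dual of $K(u^{(1)},\dots,u^{(a)})$.

By the observation in Section 2.1, we may regard $e_1,\dots,e_\varepsilon$ as general vectors. Lemma 2.4 and the induction hypothesis show that (7) has a solution space of dimension $\delta_1^+$. If $\delta_1\ge1$, they also give a solution that is nondegenerate at every $u^{(i)}$.

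**Step 3: the remaining system.** By $\mathrm R(2,3)$, the elements of $P_{2,3}$ that are critical at the $z^{(k)}$ are the multiples of one polynomial $c$. By translation, the origin is a general point relative to $c$. Put $v=(\partial_2c(0),-\partial_1c(0))\ne0$ and $q=\partial_vc$.

We claim that $v\cdot\nabla q(0)=v^T\nabla^2c(0)v$ is nonzero. Otherwise the general level curves of $c$ would be unions of lines. Lines in different levels are disjoint, hence parallel, so $c$ would be a polynomial in one linear form. Its critical set would lie on two parallel lines, which cannot contain four general points.

Since $v\cdot\nabla c(0)=0$, the vectors $\nabla q(0)$ and $\nabla c(0)$ are linearly independent. Moreover, $q$ defines the unique conic through the origin and the four $z^{(k)}$.

Condition (iii) says that its $t$-th polynomial equals $\beta_tq$ for a scalar $\beta_t$. Condition (iv) says that its polynomial equals $\beta_0c$. Condition (ii) becomes $\beta_j=0$ for $\varepsilon<j\le b$. Hence a solution of (i)–(iv) is determined by $s$.

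Put $r=\ell-b$. The possible maps $s$ form a space $M$, in which the coefficients range freely over the following subspaces. All other coefficients are zero.

| Monomials | Number | Coefficient lies in |
|---|---|---|
| $u_tu_{t'}$ with $t,t'>b$ | $\binom{r+1}{2}$ | $\mathbb C^2$ |
| $u_ju_t$ with $t>b$, for each $j\le b$ | $r$ for each $j$ | $\nu_j^\perp$ |
| $u_t$ with $t\le\varepsilon$ or $t>b$ | $r+\varepsilon$ | $\mathbb C\nabla q(0)$ |
| $1$ | $1$ | $\mathbb C\nabla c(0)$ |

Thus $\dim M=rn+\varepsilon+1$. Put $\delta_2=\dim M-2a$. Since $D_{n,3}-D_{\ell,3}=(n+1)^2$, we obtain
$$\delta_1+\delta_2=D_{n,3}-mn .\tag{8}$$

The $b+2$ lines in the table are distinct. If $b\ge1$, then $r+\varepsilon\le br+1$. So none of these lines carries more monomials than the others together, and $\dim M_T\le\frac12\dim M$ for all $T$. By Lemma A.3, the system (i)–(v) has a solution space of dimension $\delta_2^+$.

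We need $b=0$ only for $\ell=3$ and $a=6$. There $\dim M=16$ and $\dim M_T\le9$, so Lemma A.3 gives the same conclusion.

By (8), the whole limit system has maximal rank whenever $\delta_1\delta_2\ge0$. In that case, the configuration is regular for small $\theta\ne0$.

**Step 4: the choice of parameters.** We have $D_{k,3}/k=(k^2+6k+11)/6$. Write this number as $m_k+\alpha_k$, with $m_k$ an integer and $0<\alpha_k\le1$. Then $m_k$ is the largest $m$ with $mk<D_{k,3}$, and $m_\ell\ge\ell+1$. Put
$$b_0=m_n-m_\ell-4=\tfrac{2\ell-4}{3}+\alpha_\ell-\alpha_n,\qquad\varepsilon_0=(\ell\alpha_\ell-n\alpha_n)^+ .$$

| $\ell \bmod 6$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\alpha_\ell$ | $5/6$ | $1$ | $1/2$ | $1/3$ | $1/2$ | $1$ |
| $\alpha_n$ | $1/2$ | $1/3$ | $1/2$ | $1$ | $5/6$ | $1$ |
| $3b_0$ | $2\ell-3$ | $2\ell-2$ | $2\ell-4$ | $2\ell-6$ | $2\ell-5$ | $2\ell-4$ |
| $3\varepsilon_0$ | $\ell-3$ | $2\ell-2$ | $0$ | $0$ | $0$ | $0$ |

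For $\ell\ge3$, the table gives $0\le\varepsilon_0\le b_0\le\ell-3$, and $b_0=0$ only for $\ell=3$. We make three choices.

- For $m=m_n$, take $(a,b,\varepsilon)=(m_\ell,b_0,\varepsilon_0)$. Then $\delta_1=\min(\ell\alpha_\ell,n\alpha_n)\ge1$ and $\delta_2=n\alpha_n-\delta_1\ge0$.
- For $m=m_n+1$ and $\ell\equiv0,1,2,5$, take $(m_\ell+1,b_0,0)$. Then $\delta_1\le0$. Also $\delta_2=n\alpha_n-\ell\alpha_\ell-2\le0$, because $\alpha_n\le\alpha_\ell$.
- For $m=m_n+1$ and $\ell\equiv3,4$, take $(m_\ell,b_0+1,\ell\alpha_\ell)$. The table shows that $\varepsilon\le b$, and $\delta_1=0$.

All these configurations are regular. All contain a point at infinity, except the first when $n=5$. In that case $D/n=11=m_n+1$, so the first is not needed for $\mathrm R(5,3)$. This proves $\mathrm R(n,3)$.

**Step 5: nondegeneracy.** Use the first choice in Step 4. It satisfies
$$m=a+b_0+4<a+n,\qquad \ell+1\le a\le\tbinom{\ell+2}{2}.\tag{9}$$
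The limit system has independent rows. By Step 2 and Lemma 2.3, for some small $\theta\ne0$ we obtain an independent configuration $x^*$ and a polynomial $f^*\in K(x^*)$ such that $g^*=f^*(\cdot,0)$ is nondegenerate at every $u^{(i)}$. In particular, $\gamma\le2$.

Suppose $\gamma\ge1$. Choose general pairs $(x^k,f^k)\in E$ that converge to $(x^*,f^*)$. Replace $f^k$ by $F^k(u,z)=f^k(u,t_kz)$ and transform the points accordingly. Let $t_k\to0$ so slowly that the $a$ points near the $(u^{(i)},0)$ still converge to them. Then $F^k\to g^*(u)$. The conclusion of Lemma A.1 is invariant under linear changes of coordinates, so it holds for the corresponding components $\Gamma_i^k$ of $\operatorname{Crit}(F^k)$.

Fix a small ball $B_i$ around each $u^{(i)}$. For large $k$, the implicit function theorem shows that the solutions of $\nabla_uF^k=0$ in $B_i\times\{|z|<4\}$ form a graph $u=\psi_i^k(z)$, with $\psi_i^k\to u^{(i)}$ uniformly. In this region, $\Gamma_i^k$ is a closed analytic subset of the graph, of pure dimension $\gamma$.

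By Lemma A.1, any family of functionals $h\mapsto h(p)-h(p')$, with $p$ and $p'$ on a common $\Gamma_i^k$, has rank at most $m\gamma$. The same bound holds for limits of such families.

If $\gamma=2$, then $\Gamma_i^k$ contains the whole graph. The limits express that $h(u^{(i)},z)$ is constant in $z$ for each $i\le a$. By (6) and (9), they have rank
$$2a+3(\ell+1)+4>2(a+n)>2m,$$
a contradiction.

If $\gamma=1$, we use the fact that an analytic curve in a ball has no compact connected component. Hence $\Gamma_i^k$ contains points of the graph with $|z|=1$, $2$ and $3$. Pass to a subsequence along which all these points converge. The limits express that $h(u^{(i)},\cdot)$ takes a single value at four distinct points, one of which is the origin.

Choose a linear form $\eta(z)$ that separates these four points for every $i$. Consider
$$h=\eta\,q'(u)+\eta^2l(u)+c'\eta^3,\qquad\deg q'\le2,\quad\deg l\le1,\quad c'\in\mathbb C .$$
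On this space, the limit conditions are equivalent to $q'(u^{(i)})=l(u^{(i)})=c'=0$ for all $i$. By (9), their rank is $a+(\ell+1)+1=a+n>m$, again a contradiction.

Thus $\gamma=0$, which proves $\mathrm M(n,3)$.

### A.4 Higher Degrees

Let $n\ge2$ and $d\ge4$, and assume $\mathrm R(n,d-1)$ and $\mathrm M(n,d-1)$. Put $D'=D_{n,d-1}$, $N=D-D'$ and $j=\lceil N/n\rceil\ge2$. Since $D'>2n$, all relevant values of $m$ have the form $j+k$ with $k\ge1$.

Take $j-1$ general points at infinity. By Lemma 2.1 in $\mathbb P^{n-1}$, they impose independent conditions. They leave $L\oplus P_{d-1}$, where $L\neq0$ is a space of forms of degree $d$. For a general $p\in\mathbb C^n$, put
$$L_0=\{F\in L:\nabla F(p)=0\},\qquad U=\{v:\partial_vF(p)=0\text{ for all }F\in L\}.$$
Then $e=\dim U=jn-N+\dim L_0$. Euler's identity gives $p\notin U$, so $e<n$. By Lemma 2.1, $L_0=0$ unless $d=4$ and $n\in\{3,4,5\}$.

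Add the finite point $p/t$ and $k$ general points $x_1,\dots,x_k$. For $f=F+g\in L\oplus P_{d-1}$, the conditions at $p/t$ are
$$\nabla F(p)+t\nabla g_{d-1}(p)+O(t^2)=0 .$$
Divide the components along $U$ by $t$, and let $t\to0$. The other $n-e$ components become independent conditions that say $F\in L_0$. What remains is the following system on $L_0\oplus P_{d-1}$:
$$\nabla(F+g)(x_i)=0\quad(i\le k),\qquad\partial_vg_{d-1}(p)=0\quad(v\in U).\tag{10}$$

The pairs $(p,U)$ with $\dim U=e$ and $p\notin U$ form one $GL_n$-orbit. We may therefore regard $(p,U)$ as general relative to the $x_i$.

Let $K'\subset P_{d-1}$ be the space of polynomials that are critical at the $x_i$. By $\mathrm R(n,d-1)$, its dimension is $(D'-kn)^+$, and the map $g\mapsto\nabla g_{d-1}(p)$ has rank $\min(n,\dim K')$ on it. Lemma 2.4 and $\mathrm M(n,d-1)$ give two facts.

(F1) The system (10) has rank $\min(kn+e,D')$ on $P_{d-1}$.

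(F2) If $kn+e<D'$, it has a solution with $F=0$ that is nondegenerate at $x_1$.

If $L_0=0$, then $D-mn=D'-kn-e$. By Lemma 2.3, (F1) proves $\mathrm R(n,d)$ and (F2) proves $\mathrm M(n,d)$.

It remains to treat $d=4$ and $n=3,4,5$. Here $L_0=\mathbb Cq^2$ for a nonzero quadratic form $q$.

| $n$ | $D'$ | $D$ | $j$ | $e$ |
|---|---|---|---|---|
| 3 | 19 | 34 | 5 | 1 |
| 4 | 34 | 69 | 9 | 2 |
| 5 | 55 | 125 | 14 | 1 |

*The cases $n=3$ and $n=4$.* Take $m=11$ and $m=17$ respectively. Then $kn+e=D'$, so the configuration is independent by (F1). Its solution space has dimension one, and one more general point reduces it to zero. This proves $\mathrm R(n,4)$, and Lemma A.2 gives $\mathrm M(n,4)$.

*The case $n=5$.* For $m=24$ we have $kn+e=51<55$, so (F1) and (F2) prove $\mathrm M(5,4)$.

For $\mathrm R(5,4)$ we need $m=25$, so $k=11$. Then (10) is a $56\times56$ system, and we must show that it is nonsingular. Choose coordinates with $p=e_1$ and $U=\mathbb Ce_2$. By (F1), there is a nontrivial relation, unique up to scale,
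$$\sum_{i=1}^{11}\partial_{v_i}g(x_i)+c\,\partial_2g_3(e_1)=0\qquad\text{for all }g\in P_3.\tag{11}$$
The system is singular exactly when $\sum_i\partial_{v_i}(q^2)(x_i)=0$.

Suppose its determinant vanishes for all $x$. By a change of variables, it also vanishes when $q$ is replaced by $q\circ A$, for any invertible $A$ that fixes $e_1$ and $e_2$. By continuity, $A$ need not be invertible. Take
$$A(X)=X_1e_1+X_2e_2+t\,l(X_3,X_4,X_5)\,p',$$
where $l$ is a linear form and $q(p')\ne0$. Letting $t\to\infty$ gives $\sum_i\partial_{v_i}(l^4)(x_i)=0$.

Fourth powers span the quartic forms. Together with (11), this shows that $\sum_i\partial_{v_i}h(x_i)=0$ for every polynomial $h(X_3,X_4,X_5)$ of degree at most $4$. Eleven general points are independent on $P_{3,4}$, so the last three coordinates of every $v_i$ vanish.

Now apply (11) to polynomials $g$ that do not involve $X_2$. The last term vanishes, and $\partial_1g$ is an arbitrary polynomial of degree at most $2$ in four variables. This space has dimension $15\ge11$, so the first coordinate of every $v_i$ vanishes. Polynomials that do not involve $X_1$ give the same conclusion for the second coordinate. Finally, $g=X_1^2X_2$ gives $c=0$. The relation (11) is thus trivial, a contradiction.

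This proves $\mathrm R(5,4)$ and completes the induction. Theorem 4.1 follows. ∎
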